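\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\RMMS}{\operatorname{RMMS}}
\newcommand{\wt}{\operatorname{wt}}

\title{Beyond the Residual Maximin Share: Exact EF1 and $(1-\varepsilon)$-MMS for Every Agent in Additive Instances with Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For additive valuations, the residual maximin share ($\RMMS$) gives the best maximin share ($\MMS$) factor in the literature that is compatible with envy-freeness up to one good (EF1). Qin proved that this approach ends at a factor tending to $2/3$, and asked whether another dynamic invariant can go further. We prove that the true limit is $1$. For every $\varepsilon>0$ there is an $n_0$ such that every instance with at least $n_0$ agents, nonnegative additive valuations, and any number of goods has a complete allocation that is exactly EF1 and satisfies
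\[
v_i(A_i)\ge(1-\varepsilon)\MMS_n(v_i)\qquad\text{for every agent } i.
\]

The proof distinguishes instances that have room for extra bundles from those that do not. For the first kind, we replace the lone divider by a probability distribution over dividers, resolve envy by a stable matching, and select the distribution by the KKM theorem. For the second kind, we construct exactly $n$ bundles that can be repaired whenever an envious agent takes part of one. If many agents do so, the goods they leave behind place the instance in the first kind.

Again for additive valuations and sufficiently many agents, the first method also gives a partial EFX allocation in which every agent receives a $(1-\varepsilon)$ fraction of her $1$-out-of-$\lceil(1+\varepsilon)n\rceil$ maximin share. Both results are existential.
\end{abstract}

\section{Introduction}

Two requirements are commonly placed on a division of indivisible goods. The \emph{maximin share} ($\MMS$) of Budish~\cite{Budish} is the largest value that an agent can secure by forming $n$ bundles and taking the worst. \emph{Envy-freeness up to one good} (EF1)~\cite{Lipton,Budish} requires that her envy toward any other bundle disappear when some good is deleted from it.

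For additive valuations, each requirement can be met on its own, the first one approximately. EF1 allocations always exist~\cite{Lipton}. Exact $\MMS$ allocations need not exist~\cite{KPW}, but Feige and Grinberg~\cite{FG} and Lin, Liu, Tao, Wu, and Zhang~\cite{LLTWZ} recently showed that $(1-\varepsilon)$-$\MMS$ allocations exist once $n$ is large. Much less is known about meeting both at once. The standard reduction to a common ranking of the goods preserves shares, but it does not preserve EF1.

\paragraph{The lone-divider barrier.}
Let $\alpha_n$ be the supremum of the factors $\alpha$ such that every additive instance with $n$ agents has a complete allocation that is both EF1 and $\alpha$-$\MMS$. Akrami and Rathi~\cite{AR} proved $\alpha_n\ge2/3$ by the lone-divider method. The \emph{residual maximin share} ($\RMMS$)~\cite{Feige,AFMMR} isolates the invariant behind that method, and yields
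\[
\alpha_n\ge\lambda_n=\frac{2d_n}{3d_n-1},
\]
where $d_n$ is the largest odd integer not exceeding $n$. Qin~\cite{Qin} showed that no residual self-feasible share improves on $\lambda_n$, which tends to $2/3$. That paper closes by asking whether a different dynamic invariant can pass this barrier.

\paragraph{The asymptotic frontier.}
Our main result, Theorem~\ref{thm:main}, is that
\begin{equation}\label{eq:main}
\boxed{\ \lim_{n\to\infty}\alpha_n=1.\ }
\end{equation}
The envy condition is exact, no agent is excepted, and nothing is assumed about the number of goods, their sizes, or the agents' rankings. The loss $\varepsilon$ cannot be removed, since even without EF1 the best factor is at most $1-\Omega(1/\log^2n)$~\cite{EG}. We do not give a rate of convergence or an efficient algorithm.

\paragraph{Instances with slack.}
In Qin's extremal instances, the removed bundles contain all the small goods, and the large goods that remain fit together badly. We avoid this by fixing the bundles first and letting an envious agent take goods from one bundle only. The agents may still use up all the bundles that some other agent accepts. We therefore let a distribution over agents act as the divider. If there are somewhat more than $n$ bundles, the KKM theorem supplies a distribution for which every agent accepts some unused bundle. Envy itself creates extra bundles, because an agent who is content with a bundle less one good releases that good.

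\paragraph{Instances without slack.}
A loss of $\varepsilon$ in value need not yield even one extra bundle. Take $2n$ goods, among them distinct goods $z,g_1,\dots,g_n$. Agent $i$ values $z$ at $0.3$, $g_i$ at $0.7$, and each other good at $0.5$. For $\varepsilon<0.2$, every agent needs a pair, and the pair containing $z$ is acceptable to at most one agent. If the owner of such a bundle moves elsewhere out of envy, the bundle has to be rebuilt for someone else without wasting a good. We construct a system of exactly $n$ bundles that permits all such repairs. It takes the place of residual self-feasibility as the invariant of the allocation process.

\section{Preliminaries}

Let $N$ be a set of $n$ agents with nonnegative additive valuations $v_i$ on a finite set $M$ of goods. Write $\MMS_d(v_i)$ for the maximum of $\min_j v_i(P_j)$ over partitions $(P_1,\dots,P_d)$ of $M$. An allocation consists of disjoint bundles $A_i$, and it is \emph{complete} if they cover $M$. It is \emph{EF1} if, for all $i,j$ with $A_j\ne\varnothing$, we have $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for some $g\in A_j$. It is \emph{EFX} if this holds for every $g\in A_j$.

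Fix $\varepsilon\in(0,1)$. Agent $i$ \emph{accepts} a set $S$ if $v_i(S)\ge(1-\varepsilon)\MMS_n(v_i)$. An instance is \emph{solvable} if it has a complete EF1 allocation in which every agent accepts her bundle.

\subsection{Tools and Asymptotic Conventions}

Let $\Delta$ be the simplex of probability distributions on $N$. Besides the Markov, Chebyshev, and Chernoff--Hoeffding inequalities, we use the following results.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item A partial EF1 allocation can be turned into a complete EF1 allocation without lowering any agent's value~\cite{Lipton}.
\item If closed sets $C_i\subseteq\Delta$ are such that every $\pi\in\Delta$ lies in some $C_i$ with $\pi_i>0$, then $\bigcap_{i\in N}C_i\ne\varnothing$~\cite{KKM}.
\item If changing the $j$th of several independent variables changes $f$ by at most $c_j$, then each tail of $f-\mathbb Ef$ beyond $t$ has probability at most $\exp(-2t^2/\sum c_j^2)$. If $f$ depends on a uniform permutation of $m$ objects and changes by $O(1)$ under a transposition, the bound is $\exp(-\Omega(t^2/m))$~\cite{McD}.
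\item Let $r$ indicators be functions of independent variables, with each variable read by at most $\beta r$ of them. Their average falls $t$ below its expectation with probability at most $\exp(-2t^2/\beta)$~\cite{GLSS}.
\end{enumerate}

We work with a sequence of instances in which $n\to\infty$, and all assertions concern its sufficiently late members. Constants in $O(\cdot)$ depend only on $\varepsilon$. A number is \emph{noticeable} if it is at least $(\log n)^{-C}$ for some fixed $C$. A quantity $y$ is \emph{substantial} if $y/n$ is noticeable, and \emph{negligible} if $y\le n(\log n)^{-C}$ eventually for every fixed $C$. When these words describe a collection of quantities, one bound serves the whole collection.

Every nonnegative quantity is substantial or negligible along some subsequence. We pass to such subsequences finitely many times, without further comment. In particular, for numbers $0\le y_i=O(n)$, applying this to their average leaves two cases:
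\begin{itemize}[nosep]
\item $y_i$ is substantial for a substantial number of agents, or
\item $y_i$ is negligible for all but a negligible number of agents.
\end{itemize}

Fix an integer $q\ge\max\{10,5/\varepsilon\}$ and put
\[
L=q^{10},\qquad \sigma=1/L,\qquad \kappa=1/(12L),\qquad D=\lceil n^{9/10}\rceil,\qquad s=n/D .
\]

\subsection{Patterns, Plans, and Containers}

If $\MMS_n(v_i)>0$, fix a maximin partition for $i$ and set $u_i(g)=v_i(g)/v_i(P)$, where $P$ is the part containing $g$. An agent whose share is zero copies the partition and the function $u$ of an agent with positive share. (If there is no such agent, the instance is solvable by (T1).) Each part now has $u_i$-value $1$, and $i$ accepts every set with $u_i$-value at least $1-5/q$. Envy is always measured by $v_i$.

A good is \emph{big} for $i$ if $u_i(g)\ge\sigma$, and \emph{small} otherwise. Let $w_1>\dots>w_K$ be the multiples of $\sigma^2$ in $[\sigma,1]$. A big good has \emph{class} $k$ for $i$ if $u_i(g)$ rounds down to $w_k$.

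A \emph{pattern} is a multiset of \emph{slots} and \emph{tokens} with total nominal value in $[1-3/q,1]$. A slot has a class $k$ and nominal value $w_k$, and a token has nominal value $1/q$. There are $O(1)$ patterns, each with at most $L$ slots and $q$ tokens. For agent $i$, a good $g$ \emph{meets} a class-$k$ slot if $u_i(g)\ge w_k$, and a set $S$ \emph{meets} a token if $u_i(S)\ge(1-1/q)/q$. Meeting all slots and tokens of a pattern with disjoint goods gives $u_i$-value at least $1-4/q$.

A multiset of patterns with $t$ tokens has $K+1$ \emph{requirements}: its numbers of slots of each class, and $(1+1/q)t/q$. A set $X$ has $K+1$ corresponding \emph{supplies} for $i$: its numbers of goods of each class, and the $u_i$-value of its small goods. The multiset is a \emph{plan for $i$ in $X$} if every supply is at least its requirement.

Every agent has a plan of $n$ patterns in $M$, which we call her \emph{original plan}. For each part of her partition, take one slot per big good and $\max\{0,\lfloor qy\rfloor-1\}$ tokens, where $y$ is the value of the small goods in that part. Let $t_i$ be the total number of these tokens.

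Plans can be scaled. Suppose each supply of $X$ is at least $p$ times the requirement of a plan, less an error $E$. Replacing the multiplicity $z$ of every pattern by
\begin{equation}\label{eq:scale}
\max\{0,\lfloor pz\rfloor-\lceil qE\rceil\}
\end{equation}
gives a plan in $X$. Indeed, a requirement that is still positive is at least $E$ below its scaled value.

\begin{definition}[Containers and bags]
A \emph{container} consists of a \emph{body} $B\subseteq M$, a \emph{cap} $C\subseteq M\setminus B$, and a \emph{group} $\Gamma\subseteq N$. It is of one of two kinds.
\begin{itemize}[nosep]
\item It is \emph{rigid of class $k$} if every $i\in\Gamma$ has $u_i(B)+w_k\ge1-4/q$ and has a good $g\in C$ with $u_i(g)\ge w_k$.
\item It is \emph{loose} if $C=\varnothing$ and every $i\in\Gamma$ accepts $B$.
\end{itemize}
A \emph{bag} is a body without cap or group. The \emph{weight} $\wt$ of a family counts $1$ for each rigid container, $1-\kappa$ for each loose container, and $0$ for each bag. A container or bag is \emph{light} if its goods have total $u_i$-value at most $2s$ for every $i\in N$.
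\end{definition}

Each member of a container's group accepts the body together with at most one good of the cap. Containers are called disjoint when their goods are disjoint; their groups may overlap.

\section{Claims and Stable Matchings}\label{sec:claims}

Consider a family of disjoint bodies. Some agents, the \emph{claimants}, claim distinct bodies, and claimant $i$ holds an accepted subset $X_i$ of her body. A claimant \emph{wants} a set $S$ if $v_i(S)>v_i(X_i)$. Any other agent wants $S$ if she accepts it. The claims are \emph{minimal} if nobody wants a proper subset of any $X_i$.

\begin{lemma}[EF1 criterion]\label{lem:ef1}
Suppose the claims are minimal and nobody wants an unclaimed body. Suppose each non-claimant can be given an accepted bundle made of an unclaimed body and at most one more good, with these bundles disjoint from each other and from the sets $X_i$. Then the instance is solvable.
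\end{lemma}

\begin{proof}
Give $X_i$ to each claimant $i$. Every agent values her bundle at least as much as any set she does not want. Every nonempty bundle becomes unwanted by all agents when a suitable good is deleted. The allocation is therefore EF1, and (T1) completes it.
\end{proof}

In a bipartite multigraph where every vertex strictly ranks its edges, a matching is \emph{stable} if no edge outside it is preferred by both its ends. Being unmatched ranks last. Stable matchings exist by deferred acceptance~\cite{GS}, and they are maximal. We need the following standard fact.

\begin{lemma}[Bounded sensitivity]\label{lem:stable}
Let $\mu,\mu'$ be stable matchings of two induced subgraphs of one such multigraph, whose vertex sets differ in $t$ vertices. At most $t$ common vertices are matched in exactly one of $\mu,\mu'$, and $\bigl||\mu|-|\mu'|\bigr|\le t$.
\end{lemma}

\begin{proof}
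It suffices to show that every path component of $\mu\triangle\mu'$ has an end among the $t$ vertices. Otherwise the path lies in both subgraphs. Its first vertex prefers the first edge to being unmatched. By stability, the second vertex prefers the second edge to the first, the third vertex prefers the third edge to the second, and so on. The last edge then blocks one of the matchings.
\end{proof}

Join a body $B$ to an agent $i$ by one edge for each subset $X\subseteq B$ that she accepts. Bodies prefer smaller $|X|$ and agents prefer larger $v_i(X)$, with ties broken by one fixed rule for all possible bodies. A stable matching defines the \emph{stable claims}. By stability, these claims are minimal and nobody wants an unclaimed body.

\section{Division by a Distribution of Agents}\label{sec:division}

A \emph{seat} is a collection of slots and tokens together with a group of agents. We fill a seat step by step, each time restricting its group to the agents for whom the step succeeds. The next lemma, proved in Appendix~\ref{app:tokens}, handles the tokens.

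\begin{lemma}[Filling tokens]\label{lem:tokens}
Let $t\ge1$ tokens be divided among seats, at most $q$ per seat, and let $\pi\in\Delta$. Suppose that, for each of these seats, each member of its group assigns sizes in $[0,\sigma]$ to a common finite set of objects, with total size at least $(1+\frac1{2q})t/q$. Then the tokens can be given disjoint sets of objects so that, in each group, agents carrying a $2^{-q-1}$ fraction of its $\pi$-mass give size at least $(1-1/q)/q$ to all of that seat's sets.
\end{lemma}

\begin{lemma}[Division]\label{lem:division}
For every noticeable $\delta\le1$ there is a noticeable $c$ with the following property. Suppose every agent in $A\subseteq N$ has a plan in $X$ with between $n'$ and $n$ patterns and at least $t$ tokens. Then $X$ can be split into $D$ \emph{districts} such that, for every distribution $\pi$ on $A$, each district contains at most $2s$ disjoint light containers, all with $\pi(\Gamma)\ge c$, of total weight at least
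\[
(n'+\kappa t-\delta n)/D .
\]
\end{lemma}

\begin{proof}
Send the goods independently to uniform districts. With high probability, each district has $u_i$-value at most $2s$ for all $i\in N$, and each supply is within $n^{1/16}$ of its mean. Fix such a split. By~\eqref{eq:scale}, every agent of $A$ has in every district a plan with between $n'/D-O(n^{1/16})$ and $s$ patterns, and with at least $t/D-O(n^{1/16})$ tokens.

Fix a district and $\pi$. Let $e=\lceil\delta s/C_0\rceil$ for a large constant $C_0$, and round all pattern multiplicities down to multiples of $e$. Only $(2s/e)^{O(1)}$ plans can result, so a set of agents of noticeable mass shares one plan.

For each such agent, select exactly the required number of goods of each class and give them size $x_i(g)=\sigma$. Give her small goods sizes $x_i(g)\le u_i(g)$ that sum exactly to the last requirement. All other goods have size $0$. Then $\sum_gx_i(g)/\sigma\le2Ls$.

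Send the goods of the district independently to $Q=\lceil4L^2s^2/e\rceil$ uniform \emph{atoms}. The sum of $x_i(g)x_i(g')/\sigma^2$ over pairs in a common atom has mean at most $e/2$. Fix an outcome in which this sum is at most $e$ for half of the mass, and use those agents as the initial group of every seat. For each of them:
\begin{enumerate}[label=(\roman*),nosep]
\item any $m$ selected goods occupy at least $m-e$ atoms;
\item truncating the size of each atom at $\sigma$ loses at most $\sigma e$ in total.
\end{enumerate}
Part (ii) uses $\sum y_j-1\le\sum_{j<l}y_jy_l$ for $y_j\in[0,1]$.

Delete $2e$ copies of each pattern, or all copies if there are fewer. Make a seat of each remaining pattern. Fill the slots with distinct atoms in increasing order of class. By (i), when a slot is reached, every agent in its group has at least $e$ unused atoms containing a good that meets it. Some atom works for an $e/Q$ fraction of the group's mass. Use that atom and restrict the group.

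Let $t_1\ge t/D-O(e)$ be the number of tokens in the seats, and suppose $t_1>0$. At least $2e$ tokens were deleted, and the number of used atoms is at most the number of selected goods. By (ii), the unused atoms have truncated size at least $(1+1/q)t_1/q$ for each agent. This suffices for Lemma~\ref{lem:tokens} even after we add $\lfloor t_1/(4q^2)\rfloor$ new seats of $q$ tokens each.

A seat without tokens becomes a rigid container, with one of its atoms as cap. Every other seat becomes a loose container. Each group was restricted $O(1)$ times by noticeable factors. The total weight is at least
\[
\frac{n'}D-O(e)-\kappa t_1+(1-\kappa)\Bigl\lfloor\frac{t_1}{4q^2}\Bigr\rfloor\ \ge\ \frac{n'+\kappa t}D-O(e),
\]
which proves the lemma when $C_0$ is large.
\end{proof}

\section{Instances with Slack}\label{sec:slack}

\subsection{Choosing the Dividers}

\begin{lemma}[Balancing]\label{lem:balance}
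For $i\in N$, let $Z_i:\Delta^D\to\mathbb R_{\ge0}$ change by $O(s^2)$ when one argument changes. Let $\rho$ be noticeable. Suppose that $\sum_i\pi_iZ_i(\pi^1,\dots,\pi^D)\ge\rho n$ whenever every $\pi^b$ is within total variation distance $\rho$ of $\pi$. Then all the $Z_i$ are positive at some common argument.
\end{lemma}

\begin{proof}
Fix a finite $\rho/2$-net of $\Delta$. Given $\pi$, draw $\pi^1,\dots,\pi^D$ independently from the net, choosing the point $\pi'$ with probability proportional to $\max\{0,\rho-\operatorname{dist}(\pi,\pi')\}$. Then $\mathbb EZ_i$ is continuous in $\pi$, and the sets $C_i=\{\pi:\mathbb EZ_i\ge\rho n\}$ satisfy (T2). At a common point, (T3) gives $\Pr[Z_i=0]\le\exp(-\Omega(\rho^2n^2/(Ds^4)))<1/n$ for every $i$.
\end{proof}

The simplest application has the extra bundles built into the benchmark.

\begin{theorem}[Partial EFX allocations]\label{thm:efx}
For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, every additive instance with $n$ agents has a partial EFX allocation with $v_i(A_i)\ge(1-\varepsilon)\MMS_d(v_i)$ for all $i$, where $d=\lceil(1+\varepsilon)n\rceil$.
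\end{theorem}

\begin{proof}
For this proof, define acceptance, $u_i$, $D$, and $s$ with $d$ in place of $n$. Lemma~\ref{lem:division} applies with this substitution, since the number of agents enters its proof only in a union bound. Use it with $X=M$, $A=N$, $n'=d$, $t=0$, and $\delta=\varepsilon/4$.

Divide district $b$ according to $\pi^b$. This gives at least $(1+\varepsilon/2)n$ containers in total. Merge each cap into its body and take the stable claims. Let $Z_i$ count the unclaimed containers whose group contains $i$. At least $\varepsilon n/2$ containers are unclaimed, and changing one district changes $Z_i$ by $O(s)$ by Lemma~\ref{lem:stable}.

Lemma~\ref{lem:balance}, with $\rho=c\varepsilon/4$, makes every $Z_i$ positive. Nobody wants an unclaimed body, so every agent is then a claimant. Minimality of the claims gives EFX.
\end{proof}

\subsection{Turning Envy into Extra Bundles}

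\begin{definition}[Slack]\label{def:slack}
The sequence of instances has \emph{slack} if, for some noticeable $c,\gamma\le1$, each instance has a family $\mathcal F$ of at most $3n$ disjoint light containers and bags such that:
\begin{enumerate}[label=(\roman*),nosep]
\item every container has a group of at least $cn$ agents;
\item there are $\nu$ distinct agents accepting $\nu$ distinct bodies of $\mathcal F$, one each, where
\[
\wt(\mathcal F)+\kappa\nu/2\ge(1+\gamma)n .
\]
\end{enumerate}
\end{definition}

\begin{theorem}[Slack suffices]\label{thm:slack}
If the sequence has slack, then its sufficiently late members are solvable.
\end{theorem}

\begin{proof}
\emph{Teams.} Consider $R=\lceil6L/c\rceil$ rigid containers of one class whose groups have mass at least $c$ under some distribution. With probability at least $c/2$, a random agent lies in at least $3L$ of these groups. Hence some $3L$ of the containers have a common group of mass at least $c_0=(c/2)R^{-3L}$. Call them a \emph{team}. In any family of rigid containers with groups of mass at least $c$, all but $KR$ can be placed in disjoint teams. The same holds for any other noticeable value of $c$.

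\emph{The bodies.} Take $c_0$ as above for $\mathcal F$ and the uniform distribution. Put $\eta=\kappa c_0/100$ and $\delta=\eta\gamma/2$. Keep each member of $\mathcal F$ independently with probability $\eta$. The members are light, so by Hoeffding's inequality and~\eqref{eq:scale} we can fix a sample $\mathcal F_0$ with these properties:
\begin{itemize}[nosep]
\item it has at most $4\eta n$ members and weight at least $\eta\wt(\mathcal F)-n^{0.7}$;
\item it contains at least $\eta\nu-n^{0.7}$ of the $\nu$ accepted bodies;
\item every agent has a plan of $(1-\eta)n-O(n^{0.7})$ patterns in the set $X$ of goods outside $\mathcal F_0$.
\end{itemize}
Apply Lemma~\ref{lem:division} to $X$ with $A=N$ and $t=0$. Given $\pi^1,\dots,\pi^D$, divide district $b$ according to $\pi^b$, and call its containers a \emph{pile}. Cut $\mathcal F_0$ into $O(D)$ further piles of at most $2s$ members each. We run three rounds, making all choices by fixed rules.

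\begin{enumerate}[leftmargin=2em]
\item Take the stable claims on all bodies, and let $h$ be their number. Within each pile, place all but polylogarithmically many of the claimed rigid containers in teams. Use $\pi^b$ in district $b$ and the uniform distribution in $\mathcal F_0$.
\item In each team, join $L$ of the caps into a new loose container with the team's common group. Its $u_i$-value is at least $L\sigma=1$ for every $i$ in that group. Add these bodies and recompute the stable claims. Give the other $2L$ caps of each team to its bodies that are now unclaimed, again with the common group. An unclaimed team body that receives no cap is \emph{lost}.
\item Take a stable matching between the non-claimants and the unclaimed containers that are not lost. An agent is adjacent to a container if she is in its group. Agents rank containers from the piles of $\mathcal F_0$ above all others. Call a container \emph{spare} if it is unmatched in this round.
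\end{enumerate}

Let $Z_i$ count the spare containers whose group contains $i$. If all $Z_i$ are positive, then Round 3 matches every non-claimant, and Lemma~\ref{lem:ef1} applies. It remains to check the hypotheses of Lemma~\ref{lem:balance}.

\emph{Sensitivity.} Change one $\pi^b$. By Lemma~\ref{lem:stable}, $O(s)$ bodies change status in Round 1. The teams therefore change in $O(s)$ piles, which involve $O(s^2)$ containers. In Round 2, $O(s^2)$ agents and bodies change status, and each such body affects at most one team. The graphs of Round 3 thus differ in $O(s^2)$ vertices, and $Z_i$ changes by $O(s^2)$.

\emph{Counting.} Suppose Round 1 has $r$ rigid and $\ell$ loose containers, with total weight $w=r+(1-\kappa)\ell$. Suppose $h_{\rm r}$ rigid containers and $h_{\rm b}$ bags are claimed in it, so that $h\le h_{\rm r}+h_{\rm b}+\ell$. The number $T$ of teams is $h_{\rm r}/(3L)$ up to a negligible error.

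By Lemma~\ref{lem:stable}, at most $T$ claimed bodies become unclaimed in Round 2. A team loses at most $L$ bodies, and it loses none unless more than $2L$ become unclaimed. So at most $T/2$ bodies are lost. After Round 2, the claimed bags and the containers that are not lost number at least
\[
r+\ell+T/2+\max\{0,h_{\rm b}-T\}\ \ge\ r+\ell+(T+h_{\rm b})/4 .
\]
Each agent occupies at most one of them. Since $\kappa=1/(12L)$,
\begin{equation}\label{eq:spare}
\#\{\text{spare containers}\}\ \ge\ w+\kappa h-n-(\text{negligible}).
\end{equation}

We claim that at least $\eta\gamma n/3$ spare containers lie in the districts. Stable matchings are maximal, so $h\ge(\eta\nu-n^{0.7})/2$. The right side of~\eqref{eq:spare} is then at least $\eta\gamma n-\delta n$, less a negligible amount. This proves the claim if no container in a pile of $\mathcal F_0$ is spare.

Suppose one is spare. By stability, each of the at least $c_0n$ agents in its group is a claimant or is matched within the piles of $\mathcal F_0$. Those piles hold at most $8\eta n$ containers, and Round 2 has at most $h+T\le2h$ claimants. Hence $h\ge c_0n/4$, that is, $\kappa h\ge25\eta n$. As $w\ge(1-2\eta)n$, inequality~\eqref{eq:spare} gives at least $22\eta n$ spare containers. At least $14\eta n$ of them lie in the districts, and the claim follows.

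All groups in district $b$, including those of teams, have $\pi^b$-mass at least some noticeable $c_1$. Lemma~\ref{lem:balance} therefore applies with $\rho=c_1\eta\gamma/6$.
\end{proof}

\subsection{Consequences of Unsolvability}

\textbf{From here until the end of Section~\ref{sec:main}, all instances of the sequence are assumed to be unsolvable.} By Theorem~\ref{thm:slack}, no subsequence has slack.

\begin{corollary}[Few tokens and few relevant goods]\label{cor:tight}
There is a set $W$ of $O(n)$ goods such that all but a negligible number of agents have negligible $t_i$ and a negligible number of big goods outside $W$.
\end{corollary}

\begin{proof}
Suppose $\gamma n$ agents have $t_i\ge\gamma n$, with $\gamma\le1$ noticeable. Apply Lemma~\ref{lem:division} to $M$ and the uniform distribution on these agents, with $\delta=\kappa\gamma/2$. The resulting family has weight at least $(1+\kappa\gamma/2)n$, which is slack. This proves the assertion about $t_i$.

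Let $W$ consist of the goods that are big for at least $\kappa n/(16L)$ agents. Each agent has at most $Ln$ big goods, so $|W|=O(n)$. Suppose $\gamma n$ agents each have $\gamma n$ big goods outside $W$. Greedily form $\nu=\lfloor\gamma n/L\rfloor$ disjoint bags outside $W$, for distinct agents, each made of $L$ goods that are big for its agent.

On average, an agent has at most $\kappa\nu/16$ big goods in these bags. So half of the agents have at most $\kappa\nu/8$. Drop the affected patterns and all patterns with tokens. At least $n/3$ agents retain a plan of $n-\kappa\nu/4$ or more patterns outside the bags. Apply Lemma~\ref{lem:division} to the uniform distribution on them, with $\delta n=\kappa\nu/8$. The containers and bags together have $\wt+\kappa\nu/2\ge n+\kappa\nu/8$, which is again slack.
\end{proof}

\section{An Exact Repairable Division}\label{sec:frame}

We now construct exactly $n$ seats. No loss in their number is allowed in this section.

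\subsection{A Reference Plan}

Let $b_{i,k}$ be the number of goods $g$ with $u_i(g)\ge w_k$.

\begin{lemma}[Reference seats]\label{lem:reference}
There are a substantial set $G$ of agents satisfying both conclusions of Corollary~\ref{cor:tight}, and $n$ seats, with the following properties. Each seat has at most $L$ slots, at most $q$ tokens, and nominal value at least $1-3/q$. The total number $t$ of tokens is negligible. Let $n_k$ be the number of class-$k$ slots and $S_k=n_1+\dots+n_k$. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item if $n_k>0$, the set $G_k=\{i\in G:b_{i,k}\ge S_k\}$ is substantial;
\item if $n_k>0$, every $i\in G$ has $b_{i,k}\ge S_k-\lfloor n_k/(2KL)\rfloor$;
\item if $t>0$, every $i\in G$ has $\sum_g\min\{\sigma,u_i(g)\}\ge\sigma S_K+(1+\frac3{4q})t/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_{i,k}$ be the number of class-$k$ goods for $i$. Treat tokens as a class $K+1$ by setting $m_{i,K+1}=t_iL/q$ and $b_{i,K+1}=b_{i,K}+m_{i,K+1}$. Put $\zeta=1/(2KL)$.

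Among the agents given by Corollary~\ref{cor:tight}, the pigeonhole principle yields a substantial set $G$ and numbers $\mu_k\ge0$ such that $\mu_k\le m_{i,k}\le(1+\zeta)\mu_k$ for all $i\in G$ and all $k$. Ignore classes with $\mu_k=0$.

Repeat the following step while possible. Find an unmarked class $k$ and an interval of length $4K\mu_k$ that contains $b_{i,k}$ for at least $|G|/(2K+4)$ agents of $G$. Restrict $G$ to a constant fraction of itself on which $b_{i,k}$ lies in an interval of length $\zeta\mu_k$, and mark $k$. At the end $G$ is substantial, and the first class not ignored is marked.

Choose $a\in G$ such that, for every $k\le K+1$, at least $|G|/(K+2)$ agents of $G$ have $b_{i,k}\ge b_{a,k}$. This is possible because each $k$ excludes fewer than $|G|/(K+2)$ choices of $a$.

Start from the original plan of $a$. Replace each slot of an unmarked class by a slot of the nearest earlier marked class. If class $K+1$ is unmarked, replace each token by $L/q$ such slots. Nominal values do not decrease, and each seat has at most $L$ slots.

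Let $k\le K$ be marked. If no class was merged into $k$, then $S_k=b_{a,k}$ and (i) holds. Otherwise let $j$ be a merged class with largest $\mu_j$. An agent with $b_{a,k}\le b_{i,k}<S_k$ has $b_{i,j}\in[b_{a,k},b_{a,k}+4K\mu_j]$. Since $j$ is unmarked, there are fewer than $|G|/(2K+4)$ such agents. Thus $|G_k|\ge|G|/(2K+4)$, proving (i). The integers $b_{i,k}$ vary by at most $\zeta\mu_k\le\zeta n_k$ on $G$, so (ii) follows from (i).

If $t>0$, then class $K+1$ is marked, $S_K=b_{a,K}$, and $\sigma m_{a,K+1}=t/q$. For $i\in G$,
\[
\sum_g\min\{\sigma,u_i(g)\}\ \ge\ \sigma\Bigl(b_{i,K+1}+\frac{m_{i,K+1}}q\Bigr)\ \ge\ \sigma S_K+\frac tq+\sigma\mu_{K+1}\Bigl(\frac1q-\zeta\Bigr).
\]
This gives (iii), because $\sigma\mu_{K+1}\ge t/(q(1+\zeta))$.
\end{proof}

\subsection{Frames}

\begin{definition}[Frame]
A \emph{frame} gives each reference seat a group and puts each slot in one of three states. A good that is held by no slot is \emph{free}.
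\begin{itemize}[leftmargin=2em]
\item A \emph{filled} slot holds one good, which meets it for every agent in its seat's group.
\item An \emph{open} slot holds nothing and has a \emph{list} of free goods.
\item A \emph{linked} slot holds one good, its \emph{center}. Its list consists of the center and the goods held by certain filled slots of other seats, its \emph{leaves}. The center meets each leaf for every agent in that leaf's group.
\end{itemize}
The lists are pairwise disjoint, and each seat contains at most one leaf. For every open or linked slot, each agent of its group has a \emph{designated} good on the list that meets the slot for her.
\end{definition}

To \emph{realize} a seat for an agent of its group, put her designated goods in its open and linked slots. If such a good is taken from a leaf, put the center in that leaf. The lists are disjoint, so different seats can be realized independently. A seat is \emph{exceptional} if it has an open slot, a linked slot, or a token.

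\begin{proposition}[Existence of a frame]\label{prop:frame}
There is a frame in which all groups are substantial and the number of exceptional seats is negligible. Let $F$ be its set of free goods. The unlisted goods of $F$ contain the following pairwise disjoint sets:
\begin{enumerate}[label=(\roman*),nosep]
\item for each token, a set that meets it for every agent of its seat's group;
\item $\lceil n/\log^2n\rceil$ light bags, each accepted by every agent with $u_i(F)\ge n/q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\beta=1/\log^2n$, and let $\theta>0$ be a sufficiently small constant.

\medskip\noindent\emph{Step 1: phases.}
For each $k$, declare $\lfloor n_k/(KL)\rfloor$ slots of class $k$ to be \emph{end slots}, with at most one end slot in each seat. This can be done greedily in increasing order of $n_k$, since at least $n_k/L$ seats have a class-$k$ slot. A seat with an end slot of class $k$ starts with group $G_k$. All other seats start with group $G$.

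We process the classes with $n_k>0$ in increasing order of $k$, each in three phases:
\begin{enumerate}[label=(\Alph*),nosep]
\item the slots that are not end slots;
\item the end slots whose seat has an open slot when this phase begins;
\item the remaining end slots.
\end{enumerate}
A slot that has no state yet is \emph{empty}. When class $k$ has $x$ empty slots and there are $o$ open slots in total, exactly $S_k-x-o$ goods are held. By Lemma~\ref{lem:reference}, the number of free goods that meet a class-$k$ slot for $i$ is then at least
\begin{equation}\label{eq:free}
x+o\quad(i\in G_k),\qquad x+o-\lfloor n_k/(2KL)\rfloor\quad(i\in G).
\end{equation}
In Phases A and B, only unlisted free goods are \emph{permitted}. In Phase C, all free goods are permitted. We maintain the following invariant, which holds initially by~\eqref{eq:free}.
\begin{quote}
(I) When a phase of type A or B begins with slot set $\Sigma$, every agent in the group of a slot of $\Sigma$ has at least $|\Sigma|$ permitted goods that meet it.
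\end{quote}

\medskip\noindent\emph{Step 2: operations.}
We use three operations.

\emph{Fill.} If a permitted good meets an empty slot of the phase for at least a $\beta$ fraction of its group, put the good there and restrict the group to those agents.

\emph{Close.} If one good is designated for an open slot by at least a $\beta$ fraction of its group, fill the slot with that good, restrict the group to those agents, and delete the list.

\emph{Link} (Phase C only). Suppose at least a $1/(2L)$ fraction of an open slot's group designates goods in a subset $Y$ of its list. Suppose also that the goods $y\in Y$ can be paired with distinct empty slots of the phase, so that $y$ meets its slot for a set $\Gamma_y$ forming at least a $\beta$ fraction of that slot's group.

In this situation, let $a=\min_y|\Gamma_y|/n$. Draw $y,y^*\in Y$ independently, with probabilities proportional to the numbers of agents designating them. By Cauchy--Schwarz, $\mathbb E|\Gamma_y\cap\Gamma_{y^*}|\ge a^2n$. So for some fixed $y^*$, the set
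\[
Y'=\{y\in Y:\ |\Gamma_y\cap\Gamma_{y^*}|\ge a^2n/2\}
\]
has probability at least $a^2/2$. It contains $y^*$. Make the open slot linked, with center $y^*$ and list $Y'$, and restrict its group to the agents designating a good of $Y'$. Put every other $y\in Y'$ in its paired slot, as a leaf with group $\Gamma_y\cap\Gamma_{y^*}$. The slot paired with $y^*$ stays empty.

The seats of Phase C have no open slots, so their groups do not change in that phase before they are filled. Hence $a$ has one noticeable lower bound throughout the phase.

In Phases A and B, apply Fill and Close while possible. In Phase C, first apply Close and Link while possible, and then apply only Fill while possible. These last steps may take listed goods. Remove such goods from their lists, and remove the agents who designated them from the corresponding groups. Since Link was no longer possible, each open slot costs its group less than a $1/(2L)$ fraction. Every group therefore keeps at least half of its members in this removal.

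Let $P$ be the number of slots of the phase that remain empty. Three facts now hold.
\begin{itemize}[nosep]
\item No good is designated for an open slot by more than a $2\beta$ fraction of its group.
\item No permitted good meets one of the $P$ slots for a $\beta$ fraction of its group.
\item By (I) or~\eqref{eq:free}, each agent in the group of such a slot has at least $P$ permitted goods that meet it. She has designated none of them for that seat.
\end{itemize}

\medskip\noindent\emph{Step 3: a lottery ends each phase.}
Consider a seat containing $r\ge1$ of the $P$ slots. For each agent of its group, fix $\max\{r,\lfloor P/2\rfloor\}$ of the permitted goods just described as her \emph{candidates}. If $P$ is substantial, choose them in $W$, as Corollary~\ref{cor:tight} allows.

Treat the free goods independently. With probability $\theta$, a good stays on its present list, if it has one. With probability $\theta$, it moves to the list of a uniformly random one of the $P$ slots, or becomes unlisted if $P=0$. Otherwise it becomes unlisted. The $P$ slots become open.

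An agent \emph{survives} in a seat if her designated goods for its old open slots all stay, and each of its new open slots receives one of her candidates. She then designates one such candidate for each new slot. Her candidates split into $r$ sets of size at least $P/(4L)$, so she survives with probability at least $\theta^L(1-e^{-\theta/(4L)})^L$. Each good affects survival for at most a $3\beta$ fraction of a group. By (T4), with high probability every seat has at least half its expected number of survivors. If $P$ is substantial, then with high probability each new list also receives only polylogarithmically many goods of $W$.

Suppose the next phase has type A or B and a nonempty slot set $\Sigma$. This set is known before the lottery. We must secure (I) for it. For a seat with a slot in $\Sigma$, each agent of its group has at least
\begin{equation}\label{eq:surplus}
|\Sigma|+\lfloor|\Sigma|/(2KL)\rfloor
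\end{equation}
free goods that meet the slot and are neither designated goods nor candidates of hers for this seat. To verify this, let $o$ be the number of open slots after the lottery.
\begin{itemize}[leftmargin=2em]
\item In type A, at most $o$ free goods are excluded, and $x=n_k=|\Sigma|+\lfloor n_k/(KL)\rfloor$. So~\eqref{eq:free} gives~\eqref{eq:surplus}.
\item In type B, the agent lies in $G_k$. The other seats have $o'$ old and $P-r$ new open slots, with $o'+P-r\ge|\Sigma|-1$; here $r=0$ if her seat has no new open slot. She has at most $(P+r)/2$ candidates. By~\eqref{eq:free}, at least $|\Sigma|+o'+(P-r)/2$ goods remain, and hence at least $|\Sigma|+\lfloor|\Sigma|/2\rfloor$.
\end{itemize}

Fix as many of these goods as in~\eqref{eq:surplus}. Call the agent \emph{short} if fewer than $|\Sigma|$ of them end up unlisted. This event is independent of her survival. By Chebyshev's inequality its probability is $O(\theta K^2L^2/|\Sigma|)$, which is at most $1/(16|\Sigma|)$ for small $\theta$. By Markov's inequality and a union bound over at most $|\Sigma|$ seats, with probability at least $3/4$ the short survivors of every seat number at most a quarter of its expected number of survivors.

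Fix an outcome with all these properties. Restrict each group to its survivors that are not short, and trim each open slot's list to the designated goods. Each group keeps a constant fraction, and (I) holds.

\medskip\noindent\emph{Step 4: finishing.}
There are at most $3K$ phases. In each, every group is restricted $O(1)$ times by noticeable factors. So all groups are substantial after the last phase.

Lists never grow after the lottery that creates them. A slot opened in a phase with substantial $P$, if it is still open or linked, therefore has a list of polylogarithmic size. Fill it with its most often designated good, moving the center to a leaf if necessary, and delete its list. Restricting its group accordingly costs a noticeable factor. The open and linked slots that remain come from phases with negligible $P$. Since $t$ is also negligible, so is the number of exceptional seats.

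Apply Close while possible, and let $F$ be the set of free goods. Hold one last lottery, in which the goods that move are sent to $\lceil n/\log^2n\rceil$ uniformly random bags. With high probability these bags satisfy (ii), by the Chernoff bound.

Suppose $t>0$, and give the goods sizes $\min\{\sigma,u_i(g)\}$. The held goods and the open slots together number $S_K$. By Lemma~\ref{lem:reference}(iii), an agent in the group of a seat with tokens has total size at least $(1+\frac3{4q})t/q$ on the free goods she has not designated for that seat. Scale these sizes down to equality. Call her short if less than $(1+\frac1{2q})t/q$ of this size ends up outside the lists and bags. This event is independent of her survival, and by Chebyshev's inequality it has probability at most $1/(16t)$ for small $\theta$.

As in Step 3, some outcome leaves every seat a constant fraction of survivors that are not short. Lemma~\ref{lem:tokens}, with the uniform distribution, now gives (i).
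\end{proof}

\section{The Asymptotic EF1/MMS Frontier}\label{sec:main}

\subsection{Exchanging Seats for All Agents}

The groups of the frame lie in $G$, which may be a small part of $N$. We serve the remaining agents by redividing a few seats at a time.

A \emph{block} consists of $r$ disjoint sets of goods and a redivision of their union into $r$ new bundles. Each new bundle carries a pattern without tokens, and a distinct good of the bundle is named for each slot. The \emph{group} of the block consists of the agents for whom every named good meets its slot. Each new bundle is a rigid container with this group: take one named good as its cap and everything else as its body.

\begin{lemma}[Exact exchange]\label{lem:exchange}
Let $c\le1/\log n$ be noticeable and put $\delta=c^3$. There is a noticeable $c'$, depending only on $c$, with the following property. Let $\mathcal P$ be a family of disjoint sets of at most $L$ goods, and let $A\subseteq N$ satisfy $|A|=|\mathcal P|\ge(1-\delta)n$. Assume that:
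\begin{enumerate}[label=(\roman*),nosep]
\item each member of $\mathcal P$ is accepted by at least $cn$ agents of $N$;
\item every $j\in A$ has $u_j(\bigcup\mathcal P)\ge(1-2/q)n$;
\item all but $\delta n$ agents of $A$ are \emph{regular}, meaning that at least $(1-\delta)n$ parts of their partition give no tokens and have all their big goods in $\bigcup\mathcal P$.
\end{enumerate}
Then one can redivide disjoint blocks of $O(1)$ members of $\mathcal P$, each with a group of at least $c'n$ agents, so that the resulting $|\mathcal P|$ bundles can be matched to the agents of $A$ with every agent accepting hers.
\end{lemma}

\begin{proof}
The \emph{type} of a set for agent $i$ is the vector counting its goods of each class. The type of a pattern counts its slots. Split $\mathcal P$ at random into $D$ \emph{lots}. With high probability, for some integer $e=\Theta(\delta s)$, every lot $\mathcal Q$ has these properties:
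\begin{itemize}[nosep]
\item $|\mathcal Q|=(1+o(1))s$, and $u_j(\bigcup\mathcal Q)\ge(1-3/q)|\mathcal Q|$ for all $j\in A$;
\item for each regular agent, the type of $\bigcup\mathcal Q$ is within $e$, in each coordinate, of the total type of some $|\mathcal Q|$ patterns without tokens.
\end{itemize}

\medskip\noindent\emph{Claim.} For any lot $\mathcal Q$ and any distribution $\pi$ on regular agents, all but $O(e)$ members of $\mathcal Q$ can be placed in disjoint blocks of size $O(1)$ whose groups have $\pi$-mass at least $c''=\delta^{O(1)}$. Moreover, every $j\in A$ accepts some bundle in at least $98\%$ of these blocks.

\medskip
To prove the claim, draw $i$ from $\pi$. Pair the members of $\mathcal Q$ with her $|\mathcal Q|$ patterns and take the differences of types. These are vectors in $\{-L,\dots,L\}^K$. Adding at most $Ke$ signed unit vectors makes their sum zero. By Dickson's lemma (every antichain in $\mathbb N^m$ is finite), there are finitely many minimal nonempty zero-sum multisets of such vectors. So our multiset splits into zero-sum \emph{cells} of size at most a constant $C_1$.

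Discard each cell that contains an added vector, or a set whose type occurs fewer than $e$ times in $\mathcal Q$. This discards $O(e)$ sets. Agent $i$ can redivide each remaining cell exactly according to its patterns, placing her small goods arbitrarily.

Permute the sets of each type uniformly at random, which preserves this property. Independently, order the remaining cells at random and join them into blocks of $C_2$ consecutive cells, for a large constant $C_2$. Discard an incomplete last block.

Given $i$, any specified $r$-tuple of sets becomes a block with probability $O(s(2/e)^r)$. There are at most $(2s)^r$ such tuples, each with $O(1)$ possible redivisions, and $i$ always belongs to the group of the block produced. Hence the expected number of blocks whose group has mass below $c''$ is at most
\[
\sum_{r\le C_1C_2}O\bigl((2s)^r\,c''\,s\,(2/e)^r\bigr)\le e/2
\]
for a suitable $c''=\delta^{O(1)}$. With probability at least $1/2$ there are at most $e$ such blocks.

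Call a cell \emph{adequate} for $j\in A$ if its sets have average $u_j$-value at least $1-5/q$. She accepts some bundle in any redivision of such a cell. Each set has $u_j$-value at most $L$, and the average over the lot is at least $1-3/q$. So, whatever the permutation, at least a $1/(qLC_1)$ fraction of the remaining cells is adequate for her. For large $C_2$, (T3) shows that with high probability every $j\in A$ has an adequate cell in $99\%$ of the blocks. Discarding the at most $e=o(s)$ blocks of small mass proves the claim.

\medskip
We process the lots in turn. Each time, $\pi$ is uniform on the regular agents that are still available, of whom there will be at least $\delta n$. Each block's group then contains at least $c'n$ available agents, where $c'=c''\delta$. This far exceeds the size of a lot, so we can assign distinct group members to its blocks.

In the first $\lceil cD/100\rceil$ lots, call a block \emph{vacant} if at least three quarters of the agents of $A$ accept one of its bundles. By averaging, at least $92\%$ of these blocks are vacant. Assign to each vacant block one agent fewer than it has bundles, and fill the other blocks completely. The assigned agents accept every bundle of their block, so the last agent will be free to choose. There are $V=\Theta(cn)$ vacancies, and each agent of $A$ can fill at least $90\%$ of them. At most $cn/50$ agents have been used.

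Set aside a uniformly random set $A_0$ of $V$ unused agents. With high probability, each member of $\mathcal P$ is accepted by at least $cV/4$ agents of $A_0$, and each vacancy can be filled by at least $2V/3$ of them. Fix such a set.

Process further lots without using $A_0$, filling their blocks completely. Stop when no lot remains or fewer than $\delta n$ regular agents are available. Let $U$ be the set of unassigned agents outside $A_0$. Since $|A|=|\mathcal P|$ and $|A_0|=V$, exactly $|U|$ members of $\mathcal P$ lie in no block. Either stopping condition gives $|U|=O(\delta n)=o(cV)$.

Give these $|U|$ sets to distinct agents of $A_0$ who accept them. This leaves $V$ agents and $V$ vacancies, forming a bipartite graph with minimum degree above $V/2$. Hall's theorem gives a perfect matching.
\end{proof}

\subsection{The Allocation Process}

\begin{theorem}[EF1 with near-exact maximin shares]\label{thm:main}
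For every $\varepsilon>0$ there is an $n_0$ such that every instance with $n\ge n_0$ agents and nonnegative additive valuations has a complete EF1 allocation satisfying
\[
\boxed{\ v_i(A_i)\ge(1-\varepsilon)\MMS_n(v_i)\quad\text{for every } i\in N.\ }
\]
\end{theorem}

\begin{proof}
Otherwise there is a sequence of unsolvable instances with $n\to\infty$, as we have been assuming. We show that it has slack, contradicting Theorem~\ref{thm:slack}. Take the frame, token sets, and bags of Proposition~\ref{prop:frame}. Let $c\le1/\log n$ be noticeable, with all groups of size at least $cn$. Take $\delta$ and $c'$ from Lemma~\ref{lem:exchange}.

\medskip\noindent\emph{Free goods matter to few agents.}
The seats that are not exceptional form disjoint light rigid containers outside $F$. Their number is $n$ less a negligible amount. Suppose $\gamma n$ agents had $u_i(F)\ge\gamma n$, with $\gamma$ noticeable. A random split of $F$ into $\lfloor\gamma n/\log^2n\rfloor$ bags would, with high probability, give light bags accepted by all these agents. This would be slack.

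So $u_i(F)$ is negligible for all but a negligible number of agents. In particular, the number of \emph{rich} agents, those with $u_i(F)\ge n/q$, is negligible.

\medskip\noindent\emph{Reducing the leaves.}
Put $\varphi=\delta/\log n$. For each linked slot in turn, keep its center and the $\lceil\varphi m\rceil$ most often designated goods of its list, where $m$ is the length of the list. Restrict its group accordingly. Exceptional seats retain groups of size at least $\varphi^Lcn$, and the other groups are unchanged. At most $2\varphi n$ leaves remain. Call a seat \emph{plain} if it is not exceptional and contains no leaf.

\medskip\noindent\emph{Layouts.}
A \emph{layout} consists of the bags, a realization of each exceptional seat, and disjoint blocks of $O(1)$ plain seats with groups of size at least $c'n$. It has exactly $n$ bundles besides the bags. Their bodies are defined as follows.
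\begin{itemize}[nosep]
\item For a seat containing a leaf, the body is the bundle without the good now in that leaf.
\item For any other exceptional seat, the body is the whole bundle.
\item For a plain seat, or a new bundle of a block, the body is the bundle without the good in its first slot.
\end{itemize}
Realizing one seat never changes the body of another, because it affects other seats only in their leaves.

Put $h_0=\lceil n\min\{\varphi^Lc,\,c'\}/\log^3n\rceil$, which is substantial. The invariant of our process is the following.

\medskip\noindent\emph{Repair property.} Suppose fewer than $h_0$ bodies of a layout are claimed. Then there is a layout containing the same claimed bodies, in which the non-claimants can be matched to unclaimed bundles or bags that they accept.

\medskip
To prove this, keep the realization of every claimed seat and keep every block containing a claimed body. Undo all other blocks. Give unclaimed bags to the rich non-claimants; there are enough bags for this. Next, greedily give distinct remaining non-claimants from the corresponding groups to the following unclaimed bundles, in this order:
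\begin{enumerate}[label=(\alph*),nosep]
\item the exceptional seats, which are negligible in number and have groups of size at least $\varphi^Lcn$, each realized for its new owner;
\item the $O(h_0)$ bundles of the retained blocks, whose groups have size at least $c'n$;
\item the at most $2\varphi n$ other seats with leaves, whose groups have size at least $cn$.
\end{enumerate}
At each step the group is larger than the number of agents who are claimants or already served.

Let $A$ be the set of remaining non-claimants, and let $\mathcal P$ consist of the unclaimed plain seats outside the retained blocks. Each of the other bundles has its own agent, so $|A|\le|\mathcal P|$. Also $|A|\ge n-O(\varphi n)$. Leave some seats unassigned so that $|\mathcal P|=|A|$.

All goods outside $\bigcup\mathcal P$, apart from $O(\varphi n)$, lie in $F$. No agent of $A$ is rich, so hypothesis (ii) of Lemma~\ref{lem:exchange} holds. All but a negligible number of agents have negligible $t_i$ and $u_i(F)$. Since $\varphi=o(\delta)$, hypothesis (iii) holds too. Hypothesis (i) holds because plain seats have groups of size at least $cn$. The lemma serves all of $A$, proving the repair property.

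\medskip\noindent\emph{The process.}
Begin with no claims. While there are fewer than $h_0$ claimants, repair the layout. If nobody wanted an unclaimed body, Lemma~\ref{lem:ef1} would make the instance solvable. So some unclaimed body is wanted. Choose a subset $X$ of it that is inclusion-minimal among the sets wanted by anyone. Let an agent who wants $X$ claim this body and hold $X$, giving up any earlier claim.

The family of sets that an agent wants can only shrink, so the claims remain minimal. Each step adds a claimant or strictly increases a claimant's value. After finitely many steps there are $h_0$ claimants.

Delete the exceptional seats from the final layout. What remains is a disjoint family of light bags and light rigid containers, and all its groups have at least $\min\{c,c'\}n$ agents. Up to negligible errors, its weight is $n$, and $h_0$ distinct agents accept distinct bodies in it. Since $h_0$ is substantial, the sequence has slack. This is the required contradiction.
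\end{proof}

\section{Related Work}

Amanatidis, Markakis, and Ntokos~\cite{AMN} studied simultaneous envy-based and share-based guarantees. Chaudhury et al.~\cite{CKMS} obtained partial EFX allocations that are $1/2$-$\MMS$. Akrami and Rathi~\cite{AR} reached $2/3$ for both partial EFX and complete EF1 allocations. The $\RMMS$ was developed in~\cite{Feige,AFMMR}, its algorithmic side in~\cite{AAM}, and its exact ratio in~\cite{Qin}. For ordinal shares, Akrami and Reichert~\cite{ARei} treat instances with agreement on the ranking of the goods. Hosseini and Pathak~\cite{HP} combine EF1 with the $1$-out-of-$d$ share for $d$ about $1.618n$. Their guarantee has no multiplicative loss, so it is not implied by our theorems.

Theorem~\ref{thm:main} strengthens the existence statements for goods in~\cite{FG,LLTWZ}, and its proof does not use them. The algorithm and the convergence rate in~\cite{LLTWZ} have no counterpart here. That paper also separates large from small slack. In the latter case it starts from a reference agent's partition, exchanges most of its bundles, and lets the last agents choose from a buffer. Lemmas~\ref{lem:reference} and~\ref{lem:exchange} have the same outline, but they work without a common ranking and produce bundles accepted by many agents.

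Several other ingredients have earlier sources. Minimal wanted subsets come from~\cite{CKMS}. Obtaining EFX by shrinking the bundles of a fixed partition is due to Caragiannis, Gravin, and Huang~\cite{CGH}. Adding one reserved good to bundles that satisfy a stronger envy condition appears in~\cite{HP}. The vacancies in Lemma~\ref{lem:exchange} are an instance of the absorbing method~\cite{RRS}.

\section{Conclusion}

For additive valuations, the best $\MMS$ factor that every agent can be guaranteed in a complete EF1 allocation tends to $1$ as the number of agents grows. The limit $2/3$ of the $\RMMS$ frontier is therefore a limit of residual self-feasibility alone. Three ideas replace that invariant:
\begin{enumerate}[leftmargin=2em]
\item \textbf{A distribution of dividers.} Stable claims change little when one district changes, so a fixed point can leave a spare acceptable bundle for every agent.
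\item \textbf{Envy as a source of slack.} Claimed bodies do not need their caps, and the released caps form new bundles.
\item \textbf{Exact repair.} Without slack, a frame of $n$ seats can be reassigned after any sufficiently small number of claims.
\end{enumerate}

It remains open how fast $\alpha_n$ converges and whether the allocations can be found in polynomial time for fixed $\varepsilon$. We also do not know whether Theorem~\ref{thm:efx} holds with $d=n$.

\appendix

\section{Proof of the Token Lemma}\label{app:tokens}

\begin{proof}[Proof of Lemma~\ref{lem:tokens}]
Send the objects independently to $t'=t+\lfloor t/(2q)\rfloor$ uniform parts. Fix a seat and an agent of its group, and scale her sizes $x_g$ down to total $t'/q$. The size $Y_a$ of part $a$ has mean $1/q$ and variance at most $\sigma/q$. Thus $\Phi=\sum_a\max\{0,1/q-Y_a\}$ satisfies
\[
\mathbb E\Phi\le t'\sqrt{\sigma/q}\le t'/(32q^3).
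\]
Moving object $g$ changes $\Phi$ by at most $x_g$, and $\sum x_g^2\le\sigma t'/q$. By (T3),
\[
\Pr\bigl[\Phi>t'/(16q^3)\bigr]\le\exp(-t'q^5/512)\le e^{-10t}.
\]
Outside this event, at most $t'/(16q)\le t/(8q)$ parts have size below $(1-1/q)/q$ for her.

At most $t$ seats have tokens, and $2te^{-10t}<1$. By Markov's inequality, in some outcome the last conclusion holds for half of the mass of every group. Restrict to those agents, and give parts to the tokens one at a time. More than $t/(2q)$ parts are available at each choice, so some available part is large enough for half of the current group's mass. Use it and restrict again. Each group is halved at most $q+1$ times.
\end{proof}

\section{Order of the Parameters}

Table~\ref{tab:parameters} records the order of the choices in Sections~\ref{sec:frame} and~\ref{sec:main}. The parameters inside the proof of Theorem~\ref{thm:slack} are chosen after the family $\mathcal F$ is given.

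\begin{table}[h]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Parameters & Size & Role\\
\midrule
$q,L,K,\sigma,\kappa,\zeta,\theta$ & constant & rounding, weights, lotteries\\
$\beta$ & $1/\log^2n$ & threshold for filling a slot\\
$c$ & noticeable & group sizes in the frame\\
$\delta,\ c'$ & noticeable & exchange error, group sizes of blocks\\
$\varphi$ & $\delta/\log n$ & fraction of leaves retained\\
$h_0$ & substantial & number of claims that can be repaired\\
\bottomrule
\end{tabular}
\caption{No row depends on a later row.}
\label{tab:parameters}
\end{table}

\end{document}
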